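# The complexity of parametric setup cost analysis in the economic lot-sizing model without speculative motives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value function of the $T$-period economic lot-sizing problem without speculative motives, that is, the optimal cost when all setup costs are shifted by a common amount and remain non-negative. Demands and net holding costs are assumed to be positive. Let $D$ and $H$ be their totals, each measured in units of its smallest term. We compute the whole function in $O(T(HD)^{1/4}\sqrt{\log T})$ time. The best previous bound is $O(T^2)$. We also show that the dependence on $HD$ is the right one at every exponent between $3/2$ and $2$. For a wider class of instances, accessed by evaluating the costs of lots, we prove unconditional upper and lower bounds that agree up to a constant factor. For explicitly given instances, a polynomial improvement anywhere in this range would give an exponential improvement for the satisfiability of Boolean formulas. We apply the results to the efficient solutions of the stationary model, and to backlogging when all net holding and backlogging costs are of the same order.

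*Keywords:* Economic lot-sizing; Parametric analysis; Value function; Monge property; Lower bounds

## 1. Introduction

The economic lot-sizing problem (ELS) of Wagner and Whitin [1] can be solved in linear time when there are no speculative motives to hold inventory [2–4]. To judge an investment in setup reduction, however, one needs the optimal cost for every size of the reduction. Zangwill [5] computed this *value function* in $O(T^3)$ time. Van Hoesel and Wagelmans [6] showed that each of its linear pieces can be obtained from the previous one in linear time, which gives $O(T^2)$ in total.

We know of no later improvement. The optimum for one prescribed number of setups can now be found in $O(T\log T)$ time (Chi and Lian [7]), but the value function may have $T$ pieces. Grønlund et al. [8] note the same quadratic barrier in one-dimensional clustering.

We show that the difficulty is governed by a single number $\omega$, which does not depend on the setup costs. Assume that demands and net holding costs are positive. For each of these two sequences take the ratio of the average to the minimum, and let $\rho$ be the product of the two ratios. Then $\omega\approx T^{1/2}\rho^{1/4}$, and we compute the value function in $O(T\omega\sqrt{\log T})$ time. The exponent is $3/2$ for bounded $\rho$, and it stays below $2$ as long as $\rho\le T^{2-\varepsilon}$.

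We prove two matching lower bounds for $\omega$ of order $T^\gamma$, for every rational $\gamma\in[1/2,1)$. The first is unconditional. It counts evaluations of lot costs in the class of all instances that have the two properties used by the algorithm. The second concerns ELS itself and is a reduction from formula satisfiability.

Section 2 introduces the model, Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 treats efficient solutions and backlogging, and Section 6 lists what remains open.

## 2. The parametric lot-sizing problem without speculative motives

For $t=1,\dots,T$, where $T\ge2$, we write

- $d_t$ for the demand,
- $f_t\ge0$ for the setup cost,
- $p_t$ for the unit production cost,
- $h_t$ for the unit holding cost.

Put $d_{ij}=\sum_{t=i}^j d_t$ and $c_i=p_i+\sum_{t=i}^T h_t$. The *net holding cost* of period $t<T$ is
$$\eta_t=c_t-c_{t+1}=p_t+h_t-p_{t+1}.$$
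Absence of speculative motives means $\eta_t\ge0$. We assume throughout that $\eta_t>0$ and $d_t>0$, and we define
$$H=\sum_t\eta_t,\qquad D=\sum_t d_t,\qquad \tau=\eta_{\min}d_{\min},\qquad \omega=(HD/\tau)^{1/4}.$$
Note that $\omega^4\ge T(T-1)$.

Up to an additive constant, ELS is the problem of finding a shortest path from $1$ to $T+1$ in the network with nodes $1,\dots,T+1$ and arc lengths
$$w(i,j)=f_i+c_i\,d_{i,j-1},\qquad i<j$$
(see [4,6]). Each arc represents a lot.

Add $\mu\ge0$ to every arc length, and let $F_\mu(j)$ be the resulting distance from $1$ to $j$. The value function is $V(\mu)=F_\mu(T+1)$. It is concave and piecewise linear, and its slopes are numbers of setups. To compute it means to list its pieces. The problem of [5,6], with setup costs $f_t-\lambda$ for $0\le\lambda\le\Lambda\le\min_t f_t$, is obtained by starting from $f_t-\Lambda$ and putting $\mu=\Lambda-\lambda$. Arithmetic operations and comparisons take unit time.

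For $a<b<i<j$ define the *cross difference*
$$X(a,b;i,j)=w(a,j)+w(b,i)-w(a,i)-w(b,j).$$
A network on these nodes is *Monge* if all its cross differences are non-negative. For ELS we have $X(a,b;i,j)=(c_a-c_b)\,d_{i,j-1}$.

Node $i$ is an *optimal predecessor* of $j$ for $\mu$ if $F_\mu(j)=F_\mu(i)+w(i,j)+\mu$. In a Monge network the smallest optimal predecessor is non-decreasing in $j$. For fixed $\mu$, these predecessors and all distances can be found in $O(T)$ time with $O(T)$ evaluations of $w$ (Wilber [9]; see also [10, Section 3]).

We call a network *$(\tau,\omega)$-regular*, where $\tau>0$, if

- **(R1)** $X(a,b;i,j)\ge\tau(b-a)(j-i)$ for all $a<b<i<j$, and
- **(R2)** for every $\mu>0$, every shortest path has at most $1+\omega^2\sqrt{\tau/\mu}$ arcs.

**Lemma 1.** *The network of ELS is $(\tau,\omega)$-regular.*

**Proof.** (R1) is immediate. For (R2), let $i_1<\dots<i_k$ be optimal production periods for $\mu$, and let $q_1,\dots,q_k$ be the lot sizes. Merging lot $r\ge2$ into the preceding lot does not pay, so $(c_{i_{r-1}}-c_{i_r})q_r\ge f_{i_r}+\mu\ge\mu$. Take square roots, sum over $r$, and apply the Cauchy–Schwarz inequality. This gives $(k-1)\sqrt\mu\le\sqrt{HD}$. □

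The next lemma is a form of the known fact that longer horizons use more arcs [10,11].

**Lemma 2.** *In a Monge network, $\Delta(j)=F_M(j)-F_0(j)$ is non-decreasing in $j$ for every $M\ge0$.*

**Proof.** We have $\Delta(1)=0$ and $\Delta(2)=M$. Suppose that $\Delta$ is non-decreasing up to $j\ge2$. Let $a$ be an optimal predecessor of $j+1$ for $M$, and let $b$ be one of $j$ for $0$. We must show that $F_M(j)+F_0(j+1)$ is at most
$$F_M(a)+w(a,j+1)+M+F_0(b)+w(b,j).\tag{1}$$
If $a\le b$, use $a$ as predecessor of $j$ and $b$ as predecessor of $j+1$, and apply the Monge property. If $a>b$, use $b$ for $j$ and $a$ for $j+1$. The resulting upper bound equals (1) plus $\Delta(b)-\Delta(a)\le0$. □

## 3. Parametric analysis

By (R2), the value function has few pieces where $\mu$ is large. For small $\mu$ it may have many, and each may change all production periods. We will see that the optimal predecessors nevertheless move very little. Throughout this section the network is Monge.

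**Lemma 3.** *Let $a<b<i<j$. If $a$ is an optimal predecessor of $j$ for $M\ge0$, and $b$ is an optimal predecessor of $i$ for $0$, then $X(a,b;i,j)\le M$.*

**Proof.** Let $g$ be an optimal predecessor of $b$ for $0$.

Suppose first that $g\le a$. The hypotheses give
$$w(a,j)-w(b,j)\le F_M(b)-F_M(a),\qquad w(b,i)-w(a,i)\le F_0(a)-F_0(b).$$
Hence $X(a,b;i,j)\le\Delta(b)-\Delta(a)$. Using the arc $(g,b)$ and then Lemma 2, we get $\Delta(b)\le\Delta(g)+M\le\Delta(a)+M$, as required.

Now suppose that $g>a$. Since $g,b,i$ are consecutive on a shortest path for $0$, we have $w(g,b)+w(b,i)\le w(g,i)$. Together with $X(a,g;b,i)\ge0$ this yields
$$w(a,b)+w(b,i)\le w(a,i).$$
For $\mu=M$ it does not pay to insert $b$ into the arc $(a,j)$, so
$$w(a,j)\le w(a,b)+w(b,j)+M.$$
Adding the last two inequalities proves the claim. □

**Theorem 1.** *Let the integer $s\ge1$ and the number $M>0$ satisfy*
$$X(a,b;i,j)>M\quad\text{whenever } b-a\ge s \text{ and } j-i\ge s.\tag{2}$$
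*Let $\pi_0(j)$ and $\pi_M(j)$ be optimal predecessors of $j$ for $0$ and for $M$. Then*
$$\sum_j\max\{\pi_0(j)-\pi_M(j),0\}\le 2sT.$$

**Proof.** The sum counts the pairs $(x,j)$ with $\pi_M(j)\le x<\pi_0(j)$. There are fewer than $2T$ possible values of $x+j$. If more than $s$ pairs share a value, then two of them, $(x,j)$ and $(x',i)$, satisfy $x'-x=j-i\ge s$. Put $a=\pi_M(j)\le x$ and $b=\pi_0(i)>x'$. Then $a<b<i<j$, and Lemma 3 contradicts (2). □

We now follow the predecessors as $\mu$ grows, spending logarithmic time per unit of movement. Pivoting in a parametric shortest path tree goes back to Karp and Orlin [12]. The idea of keeping the decreasing slacks on one path of a second tree is borrowed from planar graph algorithms; see Erickson [13].

We maintain a non-decreasing map $\pi$ of optimal predecessors. It defines a tree with root $1$. By induction, the depth $\delta(j)$ in this tree is non-decreasing in $j$, and so $\delta(j)\le\delta(j-1)+1$. Let $F(j)$ be the length of the tree path to $j$. The *slack* of an arc is
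$$\sigma(i,j)=F(i)+w(i,j)+\mu-F(j).$$
When $\mu$ grows and $\pi$ is fixed, this slack changes at rate $\delta(i)+1-\delta(j)$.

Call node $i$ *live* if $i<\pi(T+1)$. For a live node let $\nu(i)=\min\{j:\pi(j)>i\}$. We *watch* the arc $(i,\nu(i))$ and write $\sigma(i)$ for its slack. Thus the watched arcs into $j$ are those with $\pi(j-1)\le i<\pi(j)$. Their slacks change at rate $0$ or $-1$.

Finally, we give every live node a pointer. It points to its largest child in the tree if it has children, and to $i-1$ otherwise.

**Lemma 4.** *(a) As $\mu$ grows, $\pi$ remains optimal as long as all watched slacks are non-negative.*

*(b) The pointers form a forest. The nodes $i$ for which $\sigma(i)$ decreases are exactly the live nodes on the pointer path that starts at $1$.*

**Proof.** (a) Slacks with $i\ge\pi(j)$ do not decrease, and those with $\pi(j-1)\le i<\pi(j)$ are watched. For $i<b=\pi(j-1)$, the Monge property and $\sigma(b,j-1)=0$ give
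$$\sigma(i,j)\ge\sigma(i,j-1)+\sigma(b,j).$$
The right-hand side is non-negative by induction on $j$.

(b) Let $i$ be live with largest child $j$. Then $j\le T$ and $i<\pi(j+1)\le j$. Hence the next node with children on the pointer path, if there is one, is larger than $i$. This excludes cycles.

Let $K=\delta(T+1)$, and let $m_k$ be the largest node of depth $k$. For a live node $i$ of depth $k$, the slack $\sigma(i)$ decreases exactly when $\nu(i)$ has depth $k+2$. This happens exactly when $k\le K-2$ and $\pi(m_{k+1})\le i\le m_k$.

All nodes of this interval are live. Only $\pi(m_{k+1})$ has children, and its largest child is $m_{k+1}$. So the pointer path from $m_0=1$ runs through these intervals in turn. It stops at $m_{K-1}$, which is not live. □

**Theorem 2.** *Suppose that (2) holds and that every shortest path for $\mu=M$ has at most $k$ arcs. Then $V$ can be computed on $[0,\infty)$ with $O(T(s+k))$ evaluations of $w$ and $O(T(s\log T+k))$ other operations.*

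**Proof.** We use the dynamic trees of Sleator and Tarjan [14]. They maintain a rooted forest with edge costs and support each of the following in $O(\log T)$ time: linking, cutting, finding a root, reading a cost, and finding the minimum of, or adding a constant to, the costs on the path from a node to its root.

Solve the problem for $\mu=0$, and store the pointer forest with cost $\sigma(i)$ on the pointer of $i$. Then repeat the following step.

Find a node $i$ of minimum slack on the pointer path from $1$. If the path contains no live node, or if $\mu+\sigma(i)\ge M$, stop; by Lemma 4, $\pi$ is then optimal up to $M$. Otherwise raise $\mu$ by $\sigma(i)$ and subtract this amount along the path. Put $j=\nu(i)$ and $a=\pi(j)$, and *pivot* by setting $\pi(j):=i$.

After the pivot $\pi$ is still non-decreasing and optimal, and the current distances are unchanged. Only the nodes $x=i,\dots,a-1$ lose their watched arc. If $j=T+1$, they cease to be live. Otherwise they now watch $(x,j+1)$, whose slack is
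$$\sigma(x,j+1)=\sigma(x,j)+X(x,a;j,j+1)+\sigma(a,j+1).$$
The last term is $0$ if $\pi(j+1)=a$, and it is the stored value $\sigma(a)$ otherwise. Among the nodes that stay live, only $i$ and $a$ can get a new pointer. Hence the update takes $O(a-i)$ evaluations and forest operations, where all cuts are done before the links.

The slope of $V$ is $\delta(T+1)$. It drops by one if $T+1$ lies in the subtree of $j$, and is unchanged otherwise. To test this we keep $\pi$ in a second dynamic forest, cut $j$, and find the root of $T+1$ before relinking.

Predecessors only decrease. By Theorem 1 the numbers $a-i$ therefore sum to at most $2sT$. This gives $V$ on $[0,M]$ within the stated bounds.

On $[M,\infty)$ there are at most $k$ pieces, and the last one belongs to the path with a single arc. The method of Eisner and Severance [15] finds them by solving $O(k)$ problems with fixed $\mu$, each in linear time. □

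**Theorem 3.** *For ELS with positive demands, positive net holding costs and arbitrary non-negative setup costs, $V$ can be computed in $O(T\omega\sqrt{\log T})$ time. For any $(\tau,\omega)$-regular network with given $\tau$ and $\omega\ge1$, it can be computed with $O(T\omega)$ evaluations of $w$.*

**Proof.** By (R1), condition (2) holds with $M=\tau s^2/2$. By (R2) we may take $k=1+\sqrt2\,\omega^2/s$. Choose $s=\lceil\omega/\sqrt{\log T}\rceil$ for the first claim and $s=\lceil\omega\rceil$ for the second. □

## 4. Lower bounds

Fix a rational $\gamma\in[1/2,1)$. Constants in this section may depend on $\gamma$. Let $\ell$ be a large integer, and let $e$ range over the integers in $[\ell,1.05\ell]$. Define
$$\psi_e(a)=(a-e)(a-e-1)=a^2-(2e+1)a+e(e+1).$$
On the integers $\psi_e$ is non-negative, and it vanishes only at $e$ and $e+1$.

We construct a bounded number of instances, each with a central zone of at least $\ell^{1/\gamma}$ periods. For every $e$ there will be a value of $\mu$ at which any way of crossing the zone with lots of length $e$ or $e+1$ is optimal in one of the instances.

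The difficulty is to let a solution enter and leave the zone at any position without extra cost. With constant data the adjustment takes about $\ell$ lots, hence about $\ell^2$ periods. That is affordable only for $\gamma=1/2$. We therefore let the setup costs fall away from the zone while the periods become coarser. This creates ties at every scale, for all $e$ at once.

### 4.1. Creating ties at all scales

Put $\theta=2-1/\gamma\in[0,1)$, and fix an integer $q\ge1$ with $\theta/q\le1-\theta$. Let $B$ be the smallest prime that is at least $\max\{4q,\ell^{\theta/q}\}$. Put $g_r=B^r$ and $G=g_q$. Then $G=\Theta(\ell^\theta)$, so we may assume $\ell\ge128q^2G$.

Choose a multiple $A$ of $G$ with $\ell^2/(8q)\le A\le\ell^2/(4q)$. Let $\alpha_0=0$, and let $\alpha_r=8qg_r\ell$ for $1\le r\le q$. For integers $y\le A$ define
$$\varphi(y)=\min\{\alpha_r-2ry:\ 0\le r\le q,\ g_r\mid y\}.\tag{3}$$
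Then $-\ell^2/2\le\varphi(y)\le0$, and $\varphi(y)=0$ for $y\le0$. Put $W=\lfloor\ell/(32q)\rfloor$ and
$$Y=\{y\in\{1,\dots,A\}:\ g_r\mid y\text{ for every } r \text{ with }\alpha_r\le y\}.$$
This set is small:
$$|Y|\le\sum_{r<q}\frac{\alpha_{r+1}}{g_r}+\frac AG\le8q^2B\ell+\frac{\ell^2}{G}=O(\ell^{1/\gamma}).\tag{4}$$

A *tail* is a sequence of integers $y_0<\dots<y_k=A$, where $k\ge0$ and $y_0$ are free. Its steps are $a_j=y_j-y_{j-1}$, and its cost is
$$\sum_{j=1}^k\bigl(\psi_e(a_j)+\varphi(y_{j-1})\bigr).$$
These costs are integers and are bounded below. Let $\Psi_e$ be their minimum, and call a tail *best* if it attains $\Psi_e$.

**Lemma 5.** *For every $e$ there are $W$ consecutive integers in $(-4\ell,0]$, each of which starts a best tail whose positive points all lie in $Y$.*

**Proof.** Putting $y_0-e$ in front of a best tail gives a best tail. Hence there are best tails that start arbitrarily far to the left. Consider any best tail with $y_0\le0$.

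*Step lengths.* Halving a step $a\ge2\ell$ would change the cost by at most $e(e+1)-2\ell^2<0$. So all steps are below $2\ell$, and $k\ge2$. Deleting an interior point $y_j$ changes the cost by $2a_ja_{j+1}-e(e+1)-\varphi(y_j)$. Hence $a_ja_{j+1}\ge\ell^2/4$, and every step exceeds $\ell/8>G$. All changes made below therefore keep the sequence increasing.

*Levels.* Give each $y_j$ with $j<k$ a *level* $t_j$ that attains the minimum in (3). When we move a point, we obtain an upper bound on the new cost by using any term of (3) that is valid at its new position. Moving an interior point $y_j$ by $u$, and keeping its level $t$, changes this bound by
$$2u(a_j-a_{j+1}-t)+2u^2.$$
Taking $u=\pm g_t$ shows that $|a_j-a_{j+1}-t|\le g_t$.

Suppose that $y_j\ge\alpha_r$ for some $r>t$. Move $y_j$ up by $u\in[0,g_r)$ to a multiple of $g_r$, and use level $r$. The cost changes by at most
$$4g_r^2+\alpha_r-2y_j\le4g_r^2-\alpha_r<0,$$
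which is impossible. So $y_j\ge\alpha_r$ implies $t_j\ge r$. In particular, all positive points lie in $Y$.

Conversely, a point $y$ of level $t\ge1$ satisfies $\alpha_t-2ty\le0$, so $y\ge4g_t\ell$. Put $\beta_r=4g_{r+1}\ell$ for $r<q$, and $\beta_q=A$. Then the points in $[\alpha_r,\beta_r)$ have level exactly $r$, and all earlier points have level at most $r$.

For $r<q$ we have $\beta_r-\alpha_r\ge2Bg_r\ell$, so this interval contains at least $Bg_r$ points of the tail. For $r=q$ its length is at least $\ell^2/(16q)$, so it contains at least $W$ points.

*Ties.* Dropping a non-positive first point cannot increase the cost. We may therefore assume $-3\ell<y_0\le-\ell$.

Consider a step $j$ with both ends in $[\alpha_r,\beta_r)$. We may shift all of $y_0,\dots,y_{j-1}$ by $u=\pm g_r$ and keep their levels. This changes the cost bound by $u(u-z_j)$, where
$$z_j=2a_j-(2e+1)+2\sum_{i<j}t_i.$$
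It follows that $|z_j|\le g_r$. Since $z_j$ is odd, $g_r\mid z_j$ implies $z_j=\pm g_r$. In that case the shift $u=z_j$ costs nothing, and we call the step *free*.

For $r=0$ every such step is free. For $r\ge1$ the steps are multiples of $g_r$, so modulo $g_r$ the number $z_j$ grows by $2r$ from one step to the next. As $B$ is a prime larger than $2q$, the numbers $2r$ and $g_r$ are coprime. Hence one of every $g_r$ consecutive steps is free.

We can thus select $B-1$ free steps for each $r<q$, and $v=\lfloor(W-1)/G\rfloor$ free steps for $r=q$. With the levels fixed, the cost bound is a sum of functions of the individual steps, because $y_i=A-\sum_{j>i}a_j$. Each shift alters only one step. So any subset of the selected shifts can be applied together, and the result is again a best tail.

By expansion in base $B$, the subset sums of these shifts form $(v+1)G$ consecutive integers; the signs only translate this set. It contains $0$, and $W\le(v+1)G\le\ell$. Hence the new tails start in $(-4\ell,0]$. Their positive points lie in $Y$ by the argument on levels. □

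### 4.2. An unconditional bound

Let $N\ge\ell^{1/\gamma}$ be an integer. The *zone* is $\{0,\dots,N-1\}$. An *$e$-crossing* is an integer sequence with steps $e$ or $e+1$ whose first term is negative, whose last term is at least $N$, and whose other terms lie in the zone.

Let the *offsets* $\xi,\xi'$ be multiples of $W$ in $[0,6\ell]$. There are $O(1)$ such pairs. For each pair let $x_1<\dots<x_{T+1}$ be the elements of
$$(-\xi-Y)\ \cup\ \{-\xi,\dots,N+\xi'\}\ \cup\ (N+\xi'+Y).$$
Define an instance of ELS by
$$d_i=x_{i+1}-x_i,\qquad p_i=0,\qquad h_i=2d_i,\qquad f_i=\ell^2+\varphi(x_i-N-\xi')+\varphi(-\xi-x_i).$$
By (4), $N\le T=O(N)$. Moreover,
$$\ell^2/2\le f_i\le\ell^2,\qquad\tau=2,\qquad H\le2D,\qquad D\le N+\ell^2\le2T^{2\gamma}.$$
Hence $\omega\le2T^\gamma$. We identify node $i$ with the point $x_i$.

Put $\mu_e=e(e+1)-\ell^2$. The *reduced length* of a path is its length for $\mu_e$ minus $D^2+(2e+1)D+\varphi(A)$. Its *middle part* runs from its last negative point to its first point that is at least $N$.

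**Lemma 6.** *Every reduced length is an integer and is at least $2\Psi_e$. If equality holds, the middle part is an $e$-crossing. Conversely, for every $e$-crossing there are offsets for which it is the middle part of a path of reduced length $2\Psi_e$.*

**Proof.** Since $c_i=2(x_{T+1}-x_i)$, we have
$$w(i,j)=f_i+(x_j-x_i)^2+(x_{T+1}-x_i)^2-(x_{T+1}-x_j)^2.$$
In the coordinate $y=x-N-\xi'$, the part of a path after its middle part is a tail. In the coordinate $y=-\xi-x$, so is the part before it, read backwards. Summing over the arcs shows that the reduced length equals the costs of these two tails plus the sum of $\psi_e$ over the middle steps. This proves the first two claims.

Let an $e$-crossing end at $x\in[N,N+2\ell)$, and let $J$ be the set of starting points in Lemma 5. Then $x-N-J$ consists of $W$ consecutive integers in $[0,6\ell]$, so it contains an offset $\xi'$. For this offset a best tail starts at $x$ and uses only points of the instance. The other end is treated in the same way. □

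**Theorem 4.** *Let $\gamma\in[1/2,1)$ be rational. Computing $V$ on $(1,2T^\gamma)$-regular networks requires $\Omega(T^{1+\gamma})$ evaluations of $w$ for infinitely many $T$. This holds also for the expected number of evaluations of a randomized algorithm with error probability at most $1/3$. By Theorem 3, $O(T^{1+\gamma})$ evaluations suffice.*

**Proof.** Take $N=\lceil\ell^{1/\gamma}\rceil$. There are $\Omega(N\ell)$ arcs $(x,x+e)$ inside the zone, and each lies on an $e$-crossing. By Lemma 6 there is one pair of offsets for which $\Omega(N\ell)=\Omega(T^{1+\gamma})$ of these arcs lie on shortest paths for the corresponding $\mu_e$. Shortening any one of them by $1$ changes $V$.

Both the original and the altered networks are $(1,2T^\gamma)$-regular. For (R1), a cross difference was at least $2(b-a)(j-i)$ and drops by at most $1$. For (R2), consecutive steps $a,a'$ of a shortest path satisfy $\mu\le2aa'+1\le3aa'$. As in Lemma 1, a shortest path with $k$ arcs therefore has $(k-1)\sqrt\mu\le\sqrt3D\le4T^{2\gamma}$.

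An algorithm behaves identically on the original and an altered network unless it evaluates the altered arc. On the original network it must therefore evaluate each of these arcs with probability at least $1/3$. □

The closest earlier result that we know is due to Axiotis and Tzamos [16]. They prove an $\Omega(T^{3/2})$ bound in Monge networks for a different task, with one prescribed number of arcs and all destinations.

### 4.3. Explicitly given instances

The altered networks above are not ELS instances, and an algorithm for ELS can read its whole input in linear time. We therefore turn to a reduction.

A *formula* is built from literals by binary AND and OR gates. Consider the following statement.

**(S)** *For some $\varepsilon'>0$, the satisfiability of formulas with $n$ variables and $m$ leaves can be decided in time $2^{(1-\varepsilon')n}m^{O(1)}$.*

Statement (S) contradicts the strong exponential time hypothesis [17], which concerns only formulas in conjunctive normal form. The failure of (S) is thus a weaker assumption than that hypothesis. Assumptions of this kind were introduced by Abboud et al. [18]. The layout of a formula in a grid used below follows the idea of Abboud and Bringmann [19]. For arithmetic progressions as a source of hardness, see Dudek et al. [20]. Running times in the lower bounds refer to a word RAM with words of logarithmic length.

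**Lemma 7.** *Given a formula with $n$ variables and $m$ leaves, where $n$ is large, one can construct integers $\ell$ and $N$ with*
$$\ell^{1/\gamma}\le N\le2^{n/(1+\gamma)+O(\sqrt n)}m^{O(1)},$$
*a set $E$ of integers in $[\ell,1.05\ell]$, and disjoint sets of closed points and goal points in the zone. The formula is satisfiable if and only if, for some $e\in E$, there is an $e$-crossing that contains a goal point and no closed point. The construction takes $N(n+\log m)^{O(1)}$ time, and $\ell\ge 2^{n/3}$.*

**Proof.** *Assignments.* Put $n_1=\lceil\gamma n/(1+\gamma)\rceil$, $b=\lceil\sqrt{n_1}\rceil$ and $P=2^{b+1}$. Choose distinct primes $P_1,\dots,P_b$ between $2^b$ and $P$. Their product $Q$ satisfies $2^{n_1}\le Q\le2^{n_1+O(\sqrt n)}$.

Form two groups of $n_1$ variables, numbered $\epsilon=0,1$. Split each group into $b$ blocks of at most $b$ variables. A triple of integers $(u,v,z)$ with $z\ge0$ defines an assignment as follows. Block $k$ of group $\epsilon$ takes its values from the lowest binary digits of $(u+\epsilon v)\bmod P_k$. The other $n-2n_1$ variables take theirs from the lowest binary digits of $z$. By the Chinese remainder theorem, every assignment arises with $0\le u,v<Q$ and $z<2^{n-2n_1}$.

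*The grid.* To each subformula we assign a set of grid points in a square $[0,L]^2$.

- For a literal, $L=P$, and the set consists of the bottom and right sides.
- For the AND of two subformulas with sides $L_1$ and $L_2$, take $L=L_1+L_2$. Place their squares with lower left corners $(0,0)$ and $(L_1,L_1)$.
- For their OR, take $L=L_1+L_2+2$ and use the corners $(0,L_2+2)$ and $(L_1+2,0)$. Add the straight segments from $(0,0)$ to these two corners, and those from the two upper right corners to $(L,L)$.

Consider paths within the set from $(0,0)$ to $(L,L)$ that move right or up by unit steps. In the AND case such a path traverses both squares from corner to corner. In the OR case it traverses one of them from corner to corner, and it may choose which.

Now let $L\le m(P+2)$ be the side for the whole formula. Let $\Gamma$ be its set together with the extra point $(0,-1)$. Give the grid point $(i,j)$ *layer* $i+j+3$ and *track* $j+2$.

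In each literal square, mark one interior point of the bottom side. If the variable is in block $k$ of group $\epsilon$, choose a point whose layer is congruent to $\epsilon$ modulo $P_k$. This is possible because there are $P-1\ge P_k$ interior points. By induction, an assignment satisfies the formula exactly when some path from $(0,0)$ to $(L,L)$ meets only marks of true literals.

*The zone.* Put
$$R=L+3,\qquad S=2R,\qquad\ell=20RSQ,\qquad K=\lceil\ell^{1/\gamma-1}\rceil,\qquad N=KS\ell,$$
and let $E=\{\ell+Rv:0\le v<Q\}$. The stated bounds on $\ell$ and $N$ hold, and $K\ge2^{n_1(1-\gamma)/\gamma}\ge2^{n-2n_1}$.

Every point of the zone has a unique representation
$$x=(zS+s)\ell+RZ+r,\qquad0\le z<K,\quad0\le s<S,\quad0\le Z<\ell/R,\quad0\le r<R.$$
We call $s$ its layer and $r$ its track. Points on track $0$ are open. Any other point is open if all of the following hold:

1. $RZ+r<\ell/2$.
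2. $\Gamma$ has a point with layer $s$ and track $r$.
3. If that point is marked, its literal is true. Here a variable in block $k$ is read from $Z\bmod P_k$, and a variable outside the two groups is read from $z$.

All remaining points are closed. The goal points are the open points that correspond to $(L,L)$.

Let $e=\ell+Rv$. As long as the coordinates stay in their ranges, a step $e$ adds $1$ to $s$ and $v$ to $Z$. A step $e+1$ also adds $1$ to $r$. These steps correspond to moving right and up in the grid, and they keep $u=Z-sv$ constant. At a mark for block $k$ of group $\epsilon$ we have $Z\equiv u+\epsilon v\pmod{P_k}$. So condition 3 tests the assignment $(u,v,z)$.

*Satisfiable formulas.* Let $(u,v,z)$ be satisfying, with $0\le u,v<Q$ and $z<K$. Start at $zS\ell+Ru$ and take the steps $e,e+1,e+1$. They lead through the grid point $(0,-1)$ to $(0,0)$. Follow a path that meets only true marks to $(L,L)$, and return to track $0$ with one step $e+1$. Condition 1 holds along the way because $u+sv<SQ$. Extend the sequence in both directions by steps $e$, which stay on track $0$. This gives the required crossing.

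*The converse.* Take an $e$-crossing without closed points, and trace it backwards from a goal point. An open point on a track $r\ge1$ has layer $s\ge2$. The preceding point is
$$(zS+s-1)\ell+R(Z-v)+r',\qquad r'\in\{r,r-1\}.$$
It lies in the zone and on track $r'$. If $Z<v$, it lies in the second half of layer $s-2$, so it is closed unless $r'=0$.

Hence the crossing follows $\Gamma$ backwards, with constant $z$ and $u$, until it reaches track $0$. It must reach track $0$, because the layer decreases. It can do so only from $(0,-1)$, the only point of $\Gamma$ on track $1$. So it traces a path from $(0,0)$ to $(L,L)$ whose marks are all true under $(u,v,z)$. □

**Theorem 5.** *Let $\gamma\in[1/2,1)$ be rational and let $\varepsilon>0$. Consider ELS instances with positive demands and net holding costs, integer data of size $O(T^3)$, setup costs within a factor $3$ of each other, and $\omega\le2T^\gamma$. If $V$ can be computed for these instances in $O(T^{1+\gamma-\varepsilon})$ time, then (S) holds.*

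**Proof.** We may assume $\varepsilon<\gamma$. Apply Lemma 7 and build the instances of Section 4.2 for all offsets. Make a *modified* copy of each by raising the setup cost by $1$ at the closed points and lowering it by $1/(2N)$ at the goal points. Multiplying all costs by $2N$ makes the data integers of size $O(T^3)$ and does not change $\omega$. We describe the argument in the unscaled units.

Compute these $O(1)$ value functions and evaluate them at $\mu_e$ for all $e\in E$. By Lemma 6, the smallest reduced length over the unmodified instances is $2\Psi_e$.

The modification saves at most $1/2$ on any path. So a modified reduced length is below $2\Psi_e$ exactly when the path had reduced length $2\Psi_e$, contains a goal point, and contains no closed point. By Lemmas 6 and 7, this happens for some $e\in E$ and some offsets if and only if the formula is satisfiable.

Since $T=O(N)$, the total time is $2^{(1-\varepsilon/(1+\gamma))n+O(\sqrt n)}m^{O(1)}$. □

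Letting $\gamma$ tend to $1$ shows that, without a restriction on $\omega$, the exponent in the $O(T^2)$ bound of [6] cannot be lowered unless (S) holds.

## 5. Applications

### 5.1. Computing efficient solutions

Richter [21] studies the model with stationary costs under the two criteria total cost and total inventory. Let $\mathrm{HC}(k)$ be the minimum holding cost with exactly $k$ setups. The values of all efficient solutions can be read off from $\mathrm{HC}(1),\dots,\mathrm{HC}(T)$. Van Hoesel and Wagelmans [6] obtain them in $O(T^2)$ time. If demands are positive and the setup cost is large, every $k$ gives an efficient solution, so all $T$ numbers are needed.

**Theorem 6.** *Let the costs be stationary, with positive holding cost and positive demands. Then all values $\mathrm{HC}(k)$ can be computed in time*
$$O\bigl(T^{5/4}(D/d_{\min})^{1/4}\sqrt{\log T}\bigr).$$
*If all demands are within a factor $2$ of each other, this is $O(T^{3/2}\sqrt{\log T})$. An $O(T^{3/2-\varepsilon})$ algorithm for that case, even for integer demands of size $O(T^2)$, would imply (S).*

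**Proof.** Take $f_t=p_t=0$, and measure costs in the original objective, so that $V(\mu)=\min_k\{\mathrm{HC}(k)+k\mu\}$. The function HC is non-increasing and convex (Chand and Sethi [22]; see also [6, Theorem 4]). Hence $\mathrm{HC}(k)=\max_{\mu\ge0}\{V(\mu)-k\mu\}$, and each of HC and $V$ is obtained from the other in linear time. Theorem 3 gives the upper bound.

For the lower bound, apply Lemma 7 with $\gamma=1/2$ and put $T=N+4\ell^2$. For $0\le t\le T$, let $a(t)=T$ if $t-2\ell^2$ is closed, $a(t)=-1$ if it is a goal point, and $a(t)=0$ otherwise. Take $h_t=1$ and
$$d_t=T^2+a(t)-a(t-1).$$
Consider a solution whose lots end in periods $t_1<\dots<t_k=T$ and cover $n_1,\dots,n_k$ periods. The cumulative demand through period $t$ is $T^2t+a(t)$. So for $\mu=T^2e(e+1)/2$ the solution costs
$$eT^3-\sum_ta(t)+\Bigl[\frac{T^2}{2}\sum_r\psi_e(n_r)+\sum_rn_r\,a(t_r)\Bigr].$$
The negative terms inside the brackets sum to more than $-T$, and every positive term is at least $T$. Hence the bracket is negative exactly when all $n_r$ lie in $\{e,e+1\}$ and the points $t_r-2\ell^2$ include a goal point but no closed point.

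Every $e$-crossing extends to a solution with such lot lengths, because every integer that is at least $e^2$ is a sum of terms $e$ and $e+1$. Evaluating $V$ for all $e\in E$ therefore decides satisfiability. The time is estimated as in Theorem 5. □

### 5.2. Allowing backlogging

Chand and Vörös [23] study setup cost stability with backlogging, and [6] ends by asking how its results extend to that model. We give an extension of Theorem 3.

Let $h'_t$ be the unit cost of a backlog at the end of period $t$, and let $\eta'_t=p_{t+1}+h'_t-p_t$ be the net backlogging cost. All demand must be met by period $T$.

**Theorem 7.** *Suppose that demands are positive, setup costs are non-negative, and all $\eta_t$ and $\eta'_t$ lie in $[\eta,\kappa\eta]$ for some $\eta>0$ and a constant $\kappa$. Then the value function with backlogging can be computed in $O(T^{5/4}(D/d_{\min})^{1/4}\log T)$ time.*

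**Proof.** Put $H_t=\sum_{r<t}\eta_r$ and $H'_t=\sum_{r<t}\eta'_r$. Apart from the constant $p_t$, a unit for period $t$ costs $H_t-H_i$ if it is produced in $i\le t$, and $H'_j-H'_t$ if it is produced in $j\ge t$. So each period is served by the nearest production period on one of its two sides.

We use nodes $0,\dots,T+1$, with $f_0=0$, $H_0=-C$ and $H'_{T+1}=C$ for a large number $C$. The arc lengths are
$$w(i,j)=f_i+\sum_{t=1}^Td_t\min\{(H_t-H_i)^+,(H'_j-H'_t)^+\}.$$
A solution with $k$ setups is a path with $k+1$ arcs, which adds $\mu$ to the value function. For large $C$ the arc $(0,T+1)$ only contributes an extra last piece, which we discard. An arc length is evaluated in $O(\log T)$ time by binary search and prefix sums.

Period $t$ contributes to $X(a,b;i,j)$ the amount $d_t$ times the length of
$$[H_t-H_b,\,H_t-H_a]\ \cap\ [H'_i-H'_t,\,H'_j-H'_t].$$
Positive parts can be omitted here, because one of the two left endpoints is non-negative. In particular, the network is Monge.

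Let $a\ge1$, $j\le T$ and $\min\{b-a,j-i\}\ge s\ge2\kappa$. Both intervals have length at least $s\eta$. They overlap by at least $s\eta/2$ whenever
$$|H_t+H'_t-H_b-H'_i|\le s\eta/2.$$
As $t$ runs from $a$ to $j$, the quantity $H_t+H'_t$ passes through this whole window, with increments of at most $2\kappa\eta$. So at least $s/(4\kappa)$ periods qualify, and
$$X(a,b;i,j)\ge d_{\min}\eta s^2/(8\kappa).$$
Cross differences do not decrease when $a$ is lowered or $j$ is raised. Hence (2) holds for all nodes, with $s+1$ in place of $s$ and with $M=d_{\min}\eta s^2/(16\kappa)$.

Moving the production of period $j$ to the preceding production period $i$ costs at most $H_j-H_i$ per unit. As in Lemma 1, shortest paths for $M$ therefore have at most $2+\sqrt{HD/M}$ arcs, where $H\le\kappa\eta T$. Now apply Theorem 2 with $s$ of order $(TD/d_{\min})^{1/4}$. □

## 6. Concluding remarks

For positive demands and net holding costs, the value function can be computed in about $T\min\{\omega,T\}$ time. Unless (S) holds, the exponent of this bound is optimal throughout its range. The upper bound rests on Lemma 3, which limits the movement of optimal predecessors whatever the setup costs are. The lower bounds rest on Lemma 5, which makes almost all of that movement matter.

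Several cases are not settled. For stationary costs we have shown optimality only at the exponent $3/2$, since Lemma 5 uses setup costs that vary over time. Zero demands and zero net holding costs are covered by Theorem 2 only when condition (2) holds for a useful $s$. Finally, with speculative motives the Monge property fails, and we do not know whether a bound like that of Theorem 3 holds there.
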